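\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diam}{diam}
\newcommand{\norm}[2]{\left\Vert#2\right\Vert_{#1}}
\newcommand{\AEnorm}[1]{\norm{\text{\normalfont\AE}}{#1}}

\begin{document}

\title{Nearly optimal trees for the Kantorovich distance\\ on a finite metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kantorovich distance has a closed form on trees, so on a general finite metric space it is often replaced by an average of tree distances. The worst case of this approximation is known to be logarithmic in the number $n$ of points. We study how to find the best approximation for a given space. We prove that a deterministic polynomial-time algorithm finds a mixture of trees whose distortion is within a factor $O(\log\log n)$ of the optimum for that space. This follows from an $O(\log\log n)$-approximation for the optimum communication spanning tree problem with arbitrary metric lengths and arbitrary demands. To our knowledge, the best previous ratio for both problems was $O(\log n)$.
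\end{abstract}

\section{Introduction}

Let $(X,d)$ be a metric space with $n$ points. The Kantorovich distance (K-distance) between two probability functions is the Arens--Eells norm of their difference $\xi$,
\[
\AEnorm{\xi}=\min\Big\{\sum_{x,y}|\alpha(x,y)|\,d(x,y)\ \Big|\ \xi=\sum_{x,y}\alpha(x,y)(\delta_x-\delta_y)\Big\}.
\]
On a weighted tree $T$ no minimization is needed. The norm $\norm{T}{\xi}$ is the sum, over the edges, of the weight of the edge times the absolute value of the mass on one side of it. In the language of \citet{MP}, it is a \emph{cut norm} $\sum_S c_S|\xi(S)|$ with $c_S\ge0$.

\citet{MP} prove that the norm of a graph is the minimum of the norms of its spanning trees, and they raise the question of its computational use. The minimizing tree depends on $\xi$. The search for it is studied by \citet{BF} and \citet{CR}. A closed formula is most useful, however, when the same trees serve many transport problems. This leads to two optimization problems.

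\begin{definition}\label{def:problem}
A \emph{dominating tree} is a tree $T$ with non-negative weights, containing $X$ among its vertices, such that $d_T\ge d$ on $X$. A \emph{demand} is a non-negative function $a$ on the unordered pairs $e=xy$ of distinct points. We set
\[
\cost(T)=\sum_e a(e)\,d_T(e),\qquad \opt=\inf_T\cost(T),\qquad m=\sum_e a(e)\,d(e).
\]
The \emph{tree distortion} $\tau(X)$ is the infimum of the numbers $D$ for which some random dominating tree satisfies $\mathbb E\,d_T\le D\,d$.
\end{definition}

The cost is the total tree norm of the transport problems $a(xy)(\delta_x-\delta_y)$. The definition of the Arens--Eells norm shows that $\mathbb E\,d_T\le Dd$ is equivalent to
\[
\AEnorm{\xi}\le\mathbb E\norm{T}{\xi}\le D\AEnorm{\xi}\qquad\text{for all }\xi,
\]
an observation that goes back to \citet{Cha} and \citet{IT}. Clearly $m\le\opt\le\tau(X)\,m$.

The worst case is well understood. After \citet{Bar}, \citet{FRT} proved that $\tau(X)=O(\log n)$, and \citet{Haj} has obtained this bound with spanning trees of a graph. On planar grids and diamond graphs no cut norm does better \citep{GO}.

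Much less is known about finding the best trees for a given space. Minimizing the cost over the trees with vertex set $X$ is the metric case of the optimum communication spanning tree problem of \citet{Hu}. It is NP-hard, and it has an approximation scheme when the demand is constant \citep{Wu}. For general demands the best ratio we know of is $O(\log n)$. This was obtained for Euclidean points by \citet{PR}, and it follows in general from \citet{FRT}. The general bound compares the cost with $m$, so that method cannot improve the ratio.

The closest result to ours is due to \citet{MST}. They approximate the best random \emph{ultrametric} within a constant factor. But ultrametrics can be worse than trees by a factor of order $\log n$, already for points on a line.

\subsection{Content of the paper}

We reduce the ratio from $O(\log n)$ to $O(\log\log n)$ for both problems. Theorem~\ref{th:main} computes a tree of cost $O(\log\log n)\opt$. Theorem~\ref{th:K} computes a cut norm that approximates the K-distance within the factor $O(\log\log n)\,\tau(X)$.

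Section~\ref{sec:spines} introduces spines. These are sets which the distance from one point maps into the line with distortion two. We show that, at a constant loss, an optimal tree is a union of spines, few of which lie on any path to the root. The argument resembles the decomposition of rectifiable curves into Lipschitz graphs; see \citet{DS}.

Section~\ref{sec:clusters} builds a hierarchy of clusters with two standard tools: local moves like the expansion moves of \citet{BVZ}, and recursive sparse cuts as in \citet{KVV}. Joining every cluster to its parent would charge a demand once per scale. In Section~\ref{sec:plans} we instead let a cluster choose a spine and skip all the descendants that stay near it. Decompositions by the distance from a path are used, for instance, by \citet{AFGN}. In our setting the best spines can be found exactly, by dynamic programming.Section~\ref{sec:comparison} shows that each unit of the optimal cost is then charged at only $O(\log\log n)$ scales. Section~\ref{sec:beyond} returns to the K-distance.

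\subsection{Trees and partitions}

We assume $n\ge16$ and write $\ell=\log_2n$. Inputs are rational numbers. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$. For a set $E$ of pairs, $a(E)$ is its total demand. For disjoint $U,V\subseteq X$, $a(U,V)$ is the total demand between $U$ and $V$.

A \emph{spanning tree of} $Y\subseteq X$ has vertex set $Y$ and weight $d(x,y)$ on each edge $xy$. The path of $T$ that joins the ends of $e$ is $T[e]$. A path in a rooted tree is \emph{vertical} if it is part of a path to the root, and its \emph{top} is the end nearer to the root.

We use three known results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:gupta} From a dominating tree $T$ one can compute in polynomial time a spanning tree $T'$ of $X$ with $d_{T'}\le8d_T$ \citep{Gup}.
\item\label{F:bartal} For $Y\subseteq X$ and $r>0$, there is a random partition of $Y$ into sets of diameter at most $r$ that separates each pair $e$ with probability $\lesssim\ell\,d(e)/r$. It never separates $e$ if $d(e)<r/(2n)$ \citep{Bar}.
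\item\label{F:LR} For a measure $\mu$ on $Y\subseteq X$, the minimum of
\[
\frac{a(U,Y\setminus U)}{\min\{\mu(U),\mu(Y\setminus U)\}}
\]
over the sets with positive denominator can be attained up to a factor $O(\ell)$ in deterministic polynomial time \citep{LR}.
\end{enumerate}
The last clause of \ref{F:bartal} is obtained by first giving length zero to the short pairs. This lowers the shortest-path distances by at most $r/2$.

\section{Spines}\label{sec:spines}

\begin{definition}
A nonempty set $Q\subseteq X$, together with a function $h=d(z,\cdot)$ for some $z\in X$, is a \emph{spine} if
\[
d(q,q')\le2|h(q)-h(q')|\qquad\text{for all }q,q'\in Q.
\]
We call $h$ the \emph{height}, and we set
\[
g_Q(x)=\min_{q\in Q}\big(d(x,q)+2|h(x)-h(q)|\big).
\]
\end{definition}

Any set of one or two points is a spine, and so is any nonempty subset of a spine. It is enough to check the inequality for points that are consecutive in height.

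\begin{proposition}\label{prop:spine}
Let $Q$ be a spine.
\begin{enumerate}[label=\roman*)]
\item The function $g_Q$ is $3$-Lipschitz and vanishes on $Q$.
\item $d(x,y)\le g_Q(x)+2|h(x)-h(y)|+g_Q(y)$ for all $x,y\in X$.
\item The minimum defining $g_Q(x)$ is attained at the highest point of $Q$ with height at most $h(x)$, or at the lowest point with height above $h(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item i) holds because $h$ is $1$-Lipschitz. For ii), let $q,q'$ attain the minima for $x,y$. Then
\[
d(x,y)\le d(x,q)+2|h(q)-h(q')|+d(q',y),
\]
and we insert $h(x)$ and $h(y)$ in the middle term. For iii), suppose that $h(q')$ lies between $h(q)$ and $h(x)$. Replacing $q$ by $q'$ raises $d(x,q)$ by at most $2|h(q)-h(q')|$, and it lowers the other term by exactly this amount.
\end{proof}

The right-hand side of ii) is a tree distance: each point hangs from a line by a leg of length $g_Q$.

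\subsection{A decomposition property}

A path is called a spine if its vertex set is one. We first replace a single path by a tree made of spines.

\begin{lemma}\label{lem:path}
Let $I$ be a path with distinct vertices in $X$, and let $W\ge0$ be a function on its edges. There is a spanning tree $T_I$ of the vertices of $I$ with
\[
\sum_{f\in I}W(f)\,d_{T_I}(f)\le163\sum_{f\in I}W(f)\,d(f).
\]
Moreover, the edges of $T_I$ can be partitioned into spines so that every path of $T_I$ shares edges with $O(\ell)$ of them.
\end{lemma}

\begin{proof}
Denote the sum on the left by $c(I)$ and the sum on the right by $M(I)$. Let $\lambda(I)$ be the greatest length of an edge of $I$, let $W_I$ be the least value of $W$ on $I$, and put $\Lambda(I)=\diam I+2\lambda(I)$. All these numbers are zero if $I$ has no edges.

\emph{Construction.} Remove a longest edge $f^*$. Divide the rest of $I$ into at most three subpaths $H$, each with at most half as many edges as $I$.

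On each $H$ choose $u$ before $v$ with $d(u,v)=\diam H$, and put $h=d(u,\cdot)$ and $q_0=u$. Given $q_t$, let $q_{t+1}$ be the first vertex $y$ after $q_t$, and not after $v$, such that
\[
\diam[q_t,y]\le2\big(h(y)-h(q_t)\big),
\]
where $[q_t,y]$ is the subpath from $q_t$ to $y$. Stop when there is no such vertex. The points $q_t$ form a spine of length at most $2\diam H$.

The \emph{frame} of $I$ is the path that visits, in the order of $I$, the ends of $f^*$, the ends of each $H$, and all the $q_t$. It joins the two ends of $I$. It consists of $f^*$ and, for each $H$, one spine and at most two more edges. So it is a union of at most ten spines, and its length is at most $13\diam I$.

Each edge of the frame other than $f^*$ joins the ends of a subpath $J$ of $I$. Remove from $J$ an edge $f_J$ with $W(f_J)=W_J$, leaving two paths $J^-$ and $J^+$. Let $T_I$ be the union of the frame and of the recursively constructed trees $T_{J^\pm}$. Each of these meets the frame in one vertex, so $T_I$ is a tree. The recursion has depth at most $\ell+1$, which gives the last assertion of the lemma.

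We can join the ends of $f_J$ through the frame of $J^-$, one edge of the frame of $I$, and the frame of $J^+$. Hence
\begin{equation}\label{eq:reroute}
d_{T_I}(f_J)\le27\diam J.
\end{equation}

\emph{Estimate.} Let $J=[q_t,q_{t+1}]$, and let $y$ be the vertex just before $q_{t+1}$. By the choice of $q_{t+1}$ we have $2(h(y)-h(q_t))\le\diam J$. Therefore
\[
2\big(h(q_{t+1})-h(q_t)\big)\le\Lambda(J).
\]
If the last point $q_t$ is not $v$, then $2(h(v)-h(q_t))\le\diam J$ for the subpath $J$ from $q_t$ to the end of $H$. Adding these inequalities gives $2\diam H\le\sum_{J\subseteq H}\Lambda(J)$. Consequently,
\begin{equation}\label{eq:growth}
\sum_J\Lambda(J)\ge2\big(\diam I-\lambda(I)\big).
\end{equation}

We prove by induction the stronger inequality
\[
c(I)+54\,W_I\Lambda(I)\le163\,M(I).
\]
Note that $\Lambda(J^-)+\Lambda(J^+)\ge\Lambda(J)-3d(f_J)$. By the induction hypothesis and \eqref{eq:reroute}, the edges of $J$ contribute to $c(I)$ at most
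\begin{multline*}
163\big(M(J)-W_Jd(f_J)\big)-54W_J\big(\Lambda(J)-3d(f_J)\big)+27W_J\Lambda(J)\\
\le163M(J)-27W_I\Lambda(J).
\end{multline*}
The edge $f^*$ contributes $W(f^*)\lambda(I)$. Summing and using \eqref{eq:growth}, we get
\begin{align*}
c(I)&\le163M(I)-162W_I\lambda(I)-54W_I\big(\diam I-\lambda(I)\big)\\
&=163M(I)-54W_I\Lambda(I).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:normal}
There is a rooted spanning tree $T$ of $X$ with $\cost(T)\lesssim\opt$ and the following property. Its edges are partitioned into vertical paths, called \emph{pieces}, each of which is a spine. Every vertical path shares edges with at most $N$ pieces, where $N\lesssim\ell^2$.
\end{proposition}

\begin{proof}
By \ref{F:gupta}, some spanning tree $T_0$ of $X$ has cost at most $8\opt$. Let $W(f)$ be the total demand of the pairs $e$ with $f\in T_0[e]$, so that $\cost(T_0)=\sum_fW(f)d(f)$.

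Root $T_0$ and use the heavy-path decomposition of \citet{ST}. It partitions the edges into vertical paths, at most $\ell+1$ of which are used by any path to the root. Replace each such path $I$ by the tree $T_I$ of Lemma~\ref{lem:path}. The result is a spanning tree $T$, and the triangle inequality gives
\[
\cost(T)\le\sum_fW(f)\,d_T(f)\le163\cost(T_0).
\]
A path to the root passes through at most $\ell+1$ of the trees $T_I$. Finally, split each spine at its vertex nearest to the root.
\end{proof}

\subsection{Cutting the tree}\label{sec:cutting}

Fix the tree $T$ of Proposition~\ref{prop:normal} and write $\sigma=d_T$. This tree is used only in the analysis. We regard its edges as segments and denote length by $|\cdot|$.

For a point $t$ inside an edge, let $\rho(t)$ be the distance from $t$ to the top of its piece. For $r>0$, let $G_r$ be the set of points $t$ that lie inside an edge of length at least $r/(8n)$ and satisfy $\rho(t)\ge r/(8N)$.

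\begin{lemma}\label{lem:cut}
For every $r>0$ there is a random partition of $X$ into sets of $\sigma$-diameter at most $r$ that separates each pair $e$ with probability at most $4\,|T[e]\cap G_r|/r$.
\end{lemma}

\begin{proof}
On any vertical path, the part outside $G_r$ has length at most $r/8+r/8$. Let $\eta(t)$ be the length of the part of $G_r$ that lies between $t$ and the root. Choose $\theta$ uniformly in $[0,r/4)$, and cut $T$ at the points $t\in G_r$ with $\eta(t)\in\theta+(r/4)\mathbb Z$.

Almost surely, an uncut vertical path has length at most $r/2$. So the components have diameter at most $r$. The expected number of cut points on $T[e]$ is $4|T[e]\cap G_r|/r$.
\end{proof}

\section{A hierarchy of clusters}\label{sec:clusters}

Rescale so that $1<d(e)\le2^k$ for all pairs, where the integer $k$ is polynomial in the size of the input. For $0\le j\le k$ define a measure on $X$ by
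\[
m_j(x)=\sum_{y:\ 2^j/n^3\le d(x,y)\le2^j}a(xy)\,d(x,y).
\]
Each pair occurs for $O(\ell)$ values of $j$. Hence
\begin{equation}\label{eq:mass}
\sum_jm_j(X)\lesssim\ell\,m.
\end{equation}

We shall construct nested partitions of $X$, with levels $j=k,\dots,0$. Their members are the \emph{clusters}. A set that occurs at several levels counts as several clusters. A cluster of level $j$ has diameter at most $2^j$. The only cluster of level $k$ is $X$, and the clusters of level $0$ are the singletons.

In sums over clusters $S$, the letter $j$ denotes the level of $S$. We put $\varepsilon_S=2^{-j}n^{-2}m_j(S)$.

\begin{proposition}\label{prop:hierarchy}
Such a hierarchy can be computed in polynomial time with the following properties. For each cluster $S$ of positive level, the pairs in $S$ that are separated by its children form two sets $A(S)$ and $B(S)$, and:
\begin{enumerate}[label=\roman*)]
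\item if $S$ has level $j\ge1$ and $U\subseteq S$ has diameter at most $2^{j-2}$, the pairs of $A(S)$ with at least one end in $U$ have total demand at most $2a(U,S\setminus U)+\varepsilon_S$;
\item $\sum_S2^ja(A(S))\lesssim\ell^2m$ and $\sum_S2^ja(B(S))\lesssim m$;
\item if $S$ has level $j<k$ and $U\subseteq S$, then
\[
\min\{m_j(U),m_j(S\setminus U)\}\lesssim\ell^3\,2^j\,a(U,S\setminus U).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We partition a cluster $S$ of level $j\ge1$ in two steps.

\emph{First step.} Start with the components of the graph on $S$ whose edges are the pairs at distance less than $2^j/n^2$. They have diameter at most $2^{j-1}$, and the separated pairs have total demand at most $n^22^{-j}m_j(S)$.

Let $A$ be the current set of separated pairs, and let $A[U]$ consist of those with both ends in $U$. Suppose that some $U\subseteq S$, contained in a ball of radius $2^{j-2}$ centred in $S$, satisfies
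\begin{equation}\label{eq:move}
a(A[U])-a(U,S\setminus U)>\varepsilon_S.
\end{equation}
Then remove the points of $U$ from their parts and make $U$ a new part. All diameters remain at most $2^{j-1}$, and $a(A)$ decreases by more than $\varepsilon_S$. So there are at most $n^4$ such moves.

The quantity $2a(A[U])$ is the sum of the weighted $A$-degrees of the points of $U$, minus the demand of the pairs of $A$ that leave $U$. Thus the left-hand side of \eqref{eq:move} is an additive function minus a cut function. For each ball it is maximized by one minimum cut computation.

Let $A(S)$ be the final set $A$. A set $U$ as in i) lies in one of the balls, so it does not satisfy \eqref{eq:move}. This proves i).

\emph{Second step.} Apply \ref{F:LR} to a part $Y$ with the measure $m_{j-1}$. If the set $U$ that is found satisfies
\[
2^{j-1}a(U,Y\setminus U)\le\lceil\ell\rceil^{-2}\min\{m_{j-1}(U),m_{j-1}(Y\setminus U)\},
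\]
split $Y$ along $U$, and repeat on both sides. The final parts are the children of $S$, and they satisfy iii). Let $B(S)$ consist of the pairs separated in this step.

It remains to prove ii). Write $\mu=m_{j-1}$. A point $x$ of positive measure is on the lighter side of a split at most $\log_2(\mu(S)/\mu(x))$ times. The usual bound on entropy gives
\[
2^{j-1}a(B(S))\le\ell^{-2}\sum_{x\in S}\mu(x)\log_2\frac{\mu(S)}{\mu(x)}\le\frac{m_{j-1}(S)}{\ell}.
\]
Next, apply i) to the parts of the random partition \ref{F:bartal} of $S$ with $r=2^{j-2}$. Taking expectations gives $2^ja(A(S))\lesssim\ell\,m_j(S)$. Both bounds in ii) now follow from \eqref{eq:mass}.
\end{proof}

\section{Trees built on the hierarchy}\label{sec:plans}

Fix a point $z_S$ in each cluster $S$.

\begin{definition}
A cluster $S$ of level $j$ is \emph{near} a spine $Q$ if $j\ge1$ and $g_Q(z_S)\le6\cdot2^j$. If $S$ is near $Q$, the \emph{front} of $(S,Q)$ consists of the descendants of $S$ that are not near $Q$ but whose parents are.
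\end{definition}

Since $g_Q$ is $3$-Lipschitz, the parent of a near cluster is near. So the front is a partition of $S$. For the same reason, if $x$ belongs to a cluster of level $j$, then
\begin{equation}\label{eq:near}
\begin{aligned}
g_Q(x)&\le9\cdot2^j&&\text{if the cluster is near }Q,\\
2^j&\le1+g_Q(x)&&\text{otherwise}.
\end{aligned}
\end{equation}

\begin{definition}
A \emph{plan} is obtained as follows. The cluster $X$ is \emph{selected}. Each selected cluster $S$ of positive level chooses a spine $Q$ to which it is near, and the clusters in the front of $(S,Q)$ are selected in turn. The \emph{value} of the plan is
\[
\Phi=\sum_{S\text{ selected}}2^j\,a(S,X\setminus S).
\]
\end{definition}

The choice $Q=\{z_S\}$ is always available.

\begin{proposition}\label{prop:tree}
From a plan one can compute in polynomial time a dominating tree of cost at most $2m+54\Phi$.
\end{proposition}

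\begin{proof}
For each selected cluster $S$ of level $j$ we build a tree that dominates $d$ on $S$. It has a root whose distance from each $x\in S$ lies between $d(x,z_S)$ and $34\cdot2^j$. A singleton is its own root.

Let $S$ have the spine $Q$, with height $h$. For each $S'$ in the front, join the root of the tree of $S'$ to the point $2h(z_{S'})$ of a real line, by a leg of length $g_Q(z_{S'})$. Join a new root to the point $2h(z_S)$, by a leg of length $g_Q(z_S)$. The lower bounds follow by induction from Proposition~\ref{prop:spine}~ii). The distance from the new root to a point of $S$ is at most
\[
(6+2+9)2^j+34\cdot2^{j-1}=34\cdot2^j.
\]

Given a pair $xy$, consider the lowest selected cluster that contains both points. They lie in different clusters $S',S''$ of its front, of levels $i',i''$. By \eqref{eq:near} applied to the parents, the two legs have lengths at most $18\cdot2^{i'}$ and $18\cdot2^{i''}$. So the tree distance between $x$ and $y$ is at most
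\[
52(2^{i'}+2^{i''})+2d(z_{S'},z_{S''})\le54(2^{i'}+2^{i''})+2d(x,y).
\]
Multiply by $a(xy)$ and sum over the pairs.
\end{proof}

\begin{example}[Linear order]
If $X$ lies on a line, then $Q=X$ is a spine, with the height measured from one end. Every cluster of positive level is near $Q$, so only $X$ and the singletons are selected. The resulting tree distance is $2d$, whatever the hierarchy is.
\end{example}

\begin{proposition}\label{prop:DP}
A plan of least value can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $F(S)$ be the least contribution of $S$ and its descendants to $\Phi$, given that $S$ is selected. For a singleton, $F(S)=a(S,X\setminus S)$. Otherwise,
\[
F(S)=2^ja(S,X\setminus S)+\min_Q\ \sum_{S'\text{ in the front of }(S,Q)}F(S').
\]
Suppose that $F$ is known below $S$. For a proper descendant $P$ of positive level, let $\psi(P)$ be the sum of $F$ over the children of $P$, minus $F(P)$. Since parents of near clusters are near, the sum over the front telescopes to
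\[
\sum_{S'\text{ child of }S}F(S')+\sum_{P\text{ near }Q}\psi(P).
\]

Fix one of the $n$ possible height functions $h$. Form an acyclic digraph on $X$ with an arc $q\to q'$ whenever $0<d(q,q')\le2(h(q')-h(q))$. Add a source of height $-\infty$ and a sink of height $+\infty$, each joined to all the points of $X$. The spines with height $h$ correspond to the paths from the source to the sink.

Call the arc $q\to q'$ responsible for a cluster $P$ if $h(q)\le h(z_P)<h(q')$. Each path has exactly one arc responsible for $P$. By Proposition~\ref{prop:spine}~iii), this arc alone decides whether $P$ is near the spine.

Give each arc the sum of $\psi(P)$ over the near proper descendants for which it is responsible. Delete the arcs that are responsible for $S$ and do not make $S$ near. A shortest path in the remaining acyclic digraph gives the best spine with height $h$. There are at most $n(k+1)$ clusters, so the whole computation is polynomial.
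\end{proof}

\section{Comparison with an optimal tree}\label{sec:comparison}

We show that some plan has value $O(\log\ell)\opt$. Throughout the section, $T$, $\sigma$, $\rho$ and $G_r$ are those of Section~\ref{sec:cutting}.

\subsection{Cores}

A cluster is small for $d$, but it need not be small for $\sigma$. We first show that it is almost small for $\sigma$, apart from a negligible set.

For $j<k$ put $R_j=\ell^62^j$. Fix a partition from Lemma~\ref{lem:cut} with $r=R_j$, for which the demand $b_j$ of the separated pairs is at most its expectation. A pair $e$ is separated with probability at most $\min\{1,4\sigma(e)/R_j\}$, and it is never separated if $R_j>8n\sigma(e)$. Hence $\sum_jR_jb_j\lesssim\ell\cost(T)$, which gives
\begin{equation}\label{eq:b}
\sum_j2^jb_j\lesssim\ell^{-5}\opt.
\end{equation}

This partition divides each cluster $S$ of level $j$ into parts. Choose one with the greatest measure $m_j$, and call it the \emph{core} of $S$. Its $\sigma$-diameter is at most $R_j$. Let $O_j$ be the set of points outside the cores of level $j$.

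Any part $U$ other than the core has $m_j(U)\le m_j(S\setminus U)$. So Proposition~\ref{prop:hierarchy}~iii) and \eqref{eq:b} give
\begin{equation}\label{eq:outliers}
\sum_jm_j(O_j)\lesssim\ell^3\sum_j2^jb_j\lesssim\ell^{-2}\opt.
\end{equation}

Let $Z_j$ be the union of the sets $O_i$ with $j\le i\le j+\ell$ and $i<k$. For a cluster $S$ of level $j\ge1$, put
\[
\beta(S)=a(S\cap Z_j,S\setminus Z_j)+n\varepsilon_S,
\]
and let $A_0(S)$ consist of the pairs of $A(S)$ with at least one end in $Z_j$.

\begin{lemma}\label{lem:cores}
We have $\sum_S2^j\beta(S)\lesssim\opt$ and $\sum_S2^ja(A_0(S))\lesssim\opt$.
\end{lemma}

\begin{proof}
A pair of $S$ with exactly one end in $Z_j$ is counted in $b_i$ for some $i\ge j$. So the first bound follows from \eqref{eq:b} and \eqref{eq:mass}.

For the second bound, partition $S\cap Z_j$ by \ref{F:bartal} with $r=2^{j-2}$. Apply Proposition~\ref{prop:hierarchy}~i) to the parts and take expectations. This gives
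\[
2^ja(A_0(S))\lesssim2^j\beta(S)+\ell\sum_ea(e)d(e),
\]
where $e$ ranges over the pairs in $S\cap Z_j$ with $d(e)\ge2^j/n^2$.

Such a pair has an end in some $O_i$ with $j\le i\le j+\ell$, and it satisfies $2^i/n^3\le d(e)\le2^i$. It is therefore counted in $m_i(O_i)$. Each $i$ arises from at most $\ell+1$ levels $j$. So the last terms add up to $O(\ell^2)\sum_im_i(O_i)$, which is $O(\opt)$ by \eqref{eq:outliers}.
\end{proof}

\subsection{A good plan}

Let $S$ be a cluster of level $j<k$. Call a point $t$ inside an edge of $T$ a \emph{guide} for $S$ if $\rho(t)>3R_j$ and $t$ is within $\sigma$-distance $R_j$ of the core of $S$.

All guides for $S$ lie on the same piece. Indeed, two guides are within distance $3R_j$ of each other. The point where their paths to the root merge is thus within $3R_j$ of both. It lies on both pieces, strictly below their tops, so the two pieces share an edge.

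Consider the following plan. If a selected cluster has a guide and is near the piece that contains it, it chooses this piece as its spine. Every other selected cluster $S$ chooses $\{z_S\}$.

\begin{proposition}\label{prop:value}
This plan has value $\Phi\lesssim(\log\ell)\opt$.
\end{proposition}

\begin{proof}
For a cluster $S$ of level $j\ge1$, let $S^*$ be the lowest selected cluster among $S$ and its ancestors. Write $g_S=g_Q$, where $Q$ is the spine of $S^*$. The cluster $S$ is near $Q$, so $g_S\le9\cdot2^j$ on $S$. For a pair $e=xy$, put $g_S(e)=\min\{g_S(x),g_S(y)\}$.

\emph{Step 1: reduction.} Every pair $e=xy$ belongs to $A(S)\cup B(S)$ for exactly one $S$. The selected clusters that contain $x$ but not $y$ lie below $S$, and the highest of them is in the front of $S^*$. By \eqref{eq:near}, their scales $2^i$ add up to at most $2(1+g_S(x))$. The same holds for $y$. Since $d(e)>1$ and $g_S$ is $3$-Lipschitz, we obtain
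\begin{equation}\label{eq:Phi}
\Phi\le10m+4\sum_S\ \sum_{e\in A(S)\cup B(S)}a(e)\,g_S(e).
\end{equation}

By Proposition~\ref{prop:hierarchy}~ii), the pairs of $B(S)$ contribute $O(m)$ in total. So do the pairs of $A(S)$ with $g_S(e)\le2^j/\ell^2$. By Lemma~\ref{lem:cores}, the pairs of $A_0(S)$ contribute $O(\opt)$.

Every remaining pair belongs to a set
\[
A(S,s)=\{e\in A(S)\setminus A_0(S):\ s\le g_S(e)<2s\},
\]
where $s$ is an integer power of $2$ such that
\begin{equation}\label{eq:range}
\frac{2^j}{2\ell^2}\le s\le9\cdot2^j.
\end{equation}
It remains to bound $\sum_{S,s}s\,a(A(S,s))$.

\emph{Step 2: local optimality.} Fix $S$ and $s$, and put $r=s/36\le2^{j-2}$. Restrict the random partition of Lemma~\ref{lem:cut} to $S\setminus Z_j$, and keep the parts that contain a point with $s\le g_S<2s$.

The kept parts have $d$-diameter at most $r$, so $s/2\le g_S\le3s$ on them. Each pair of $A(S,s)$ has an end in one of them. Apply Proposition~\ref{prop:hierarchy}~i) to the kept parts and take expectations. We get
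\begin{equation}\label{eq:three}
s\,a(A(S,s))\lesssim s\beta(S)+s\sum_{\substack{e\subseteq S\\ \sigma(e)>r}}a(e)+\sum_{(x,y)}a(xy)\,|T[xy]\cap G_r|.
\end{equation}
The last sum is over the ordered pairs in $S$ that satisfy
\begin{equation}\label{eq:conditions}
x\notin Z_j,\qquad s/2\le g_S(x)\le3s,\qquad\sigma(x,y)\le s/36.
\end{equation}

Sum \eqref{eq:three} over $S$ and $s$. The first terms give $O(\opt)$ by Lemma~\ref{lem:cores}. In the second terms, a pair $e$ occurs only when $s<36\sigma(e)$. By \eqref{eq:range}, it occurs at $O(\log\ell)$ levels for each such $s$. The sum over $s$ is geometric, so these terms give $O(\log\ell)\cost(T)$.

\emph{Step 3: counting the scales.} Fix an ordered pair $(x,y)$ and a point $t$ inside an edge of $T[xy]$. Write $\sigma_0=\sigma(x,y)$. We claim that $t$ is counted for $(x,y)$, in the last term of \eqref{eq:three}, for only $O(\log\ell)$ choices of $(S,s)$. Integrating over $t$ then bounds these terms by $O(\log\ell)\cost(T)$, which finishes the proof.

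The level $j$ determines $S$, and \eqref{eq:conditions} leaves at most three values of $s$. So it is enough to count levels. If $t$ is counted at level $j$, then \eqref{eq:range}, \eqref{eq:conditions} and the definition of $G_r$ give
\begin{gather}
4\sigma_0\le2^j\le576\,\ell^2\min\{n\sigma_0,\,N\rho(t)\},\label{eq:window}\\
\max\Big\{18\sigma_0,\ \frac{2^j}{4\ell^2}\Big\}\le g_S(x)\le9\cdot2^j.\label{eq:g}
\end{gather}
Let $j_0$ be the greatest integer less than $k$ such that
\[
2^{j_0}\le\min\Big\{n\sigma_0,\ \frac{\rho(t)}{4\ell^6}\Big\}.
\]
Since $N\lesssim\ell^2$, only $O(\log\ell)$ levels $j>j_0$ satisfy \eqref{eq:window}.

Now let $t$ be counted at a level $j\le j_0$, and let $i\ge j$ be the level of $S^*$. Suppose that $i\le j_0$. Then $2^i\le n\sigma_0\le n2^j$, so $i\le j+\ell$. Since $x\notin Z_j$, the point $x$ lies in the core of $S^*$. Also $\sigma(x,t)\le\sigma_0\le R_i$ and $\rho(t)\ge4R_i$. Thus $t$ is a guide for $S^*$.

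Let $Q$ be the piece that contains $t$. It has a vertex on $T[xy]$, so $g_Q(x)\le3\sigma_0$. It follows that
\[
g_Q(z_{S^*})\le3\sigma_0+3\cdot2^i\le6\cdot2^i.
\]
Hence $S^*$ is near $Q$ and has chosen $Q$ as its spine. But then $g_S(x)\le3\sigma_0$, which contradicts \eqref{eq:g}.

Therefore $i>j_0$, and $S^*$ is the lowest selected cluster above level $j_0$ that contains $x$. This cluster does not depend on $j$. So $g_S(x)$ has the same value at all counted levels $j\le j_0$, and by \eqref{eq:g} there are only $O(\log\ell)$ of them.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a metric space $X$ with $n\ge16$ points and any demand, it computes a spanning tree $\widehat T$ of $X$ such that
\[
\cost(\widehat T)\le C\,(\log\log n)\,\opt.
\]
In particular, the metric optimum communication spanning tree problem can be approximated within $O(\log\log n)$.
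\end{theorem}

\begin{proof}
Compute the hierarchy of Proposition~\ref{prop:hierarchy} and a plan of least value by Proposition~\ref{prop:DP}. Turn the plan into a tree by Proposition~\ref{prop:tree}, and apply \ref{F:gupta}. The cost is at most $8(2m+54\Phi)$. Now use $m\le\opt$ and Proposition~\ref{prop:value}. The last assertion holds because every spanning tree of $X$ is dominating.
\end{proof}

\section{Beyond a single tree}\label{sec:beyond}

We pass from one demand to all transport problems by multiplicative weights, as in \citet{CCGGP}. The procedure does not need to know $\tau(X)$.

\begin{theorem}\label{th:K}
Given a metric space $X$ with $n\ge16$ points, one can compute in deterministic polynomial time $O(n^2\log n)$ spanning trees $T_i$ of $X$ and probabilities $p_i$ such that
\[
\AEnorm{\xi}\le\sum_ip_i\norm{T_i}{\xi}\le6C\,(\log\log n)\,\tau(X)\,\AEnorm{\xi}
\]
for every $\xi$ of zero total mass. Here $C$ is the constant of Theorem~\ref{th:main}. In particular, $\tau(X)$ can be approximated within $O(\log\log n)$ in polynomial time.
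\end{theorem}

\begin{proof}
Put $\gamma=C(\log\log n)\tau(X)$. Maintain a number $y_e$ for each pair, initially zero, and write $\Psi=\sum_e2^{y_e}$.

In round $i$, apply Theorem~\ref{th:main} to the demand $a(e)=2^{\lfloor y_e\rfloor}/d(e)$. Let $T_i$ be the resulting tree, and put $s_i(e)=d_{T_i}(e)/d(e)$. Since $\opt\le\tau(X)m$, we have
\[
\sum_e2^{y_e}s_i(e)\le2\gamma\Psi.
\]
Put $\omega_i=1/\max_es_i(e)$, and add $\omega_is_i(e)$ to each $y_e$. As $2^u\le1+u$ for $u\in[0,1]$, this multiplies $\Psi$ by at most $1+2\gamma\omega_i\le2^{3\gamma\omega_i}$.

Stop as soon as $Y=\max_ey_e$ reaches $4\lceil\ell\rceil$. Some $y_e$ increases by $1$ in every round, so there are $O(n^2\ell)$ rounds. With $\Omega=\sum_i\omega_i$, the bound on $\Psi$ gives $Y\le2\ell+3\gamma\Omega$. Hence $Y\le6\gamma\Omega$.

For $p_i=\omega_i/\Omega$ we obtain $d\le\sum_ip_id_{T_i}\le6\gamma d$. The inequalities for the norms follow as explained after Definition~\ref{def:problem}. Finally, the number $Y/\Omega$ lies between $\tau(X)$ and $6\gamma$.
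\end{proof}

\section{Conclusion}

For every finite metric space, an explicit cut norm can be found in polynomial time that is within $O(\log\log n)$ of the best mixture of tree norms. For example, if some mixture has bounded distortion, we find one with distortion $O(\log\log n)$, with no information on the structure of the space.

Two questions remain open. We do not know whether a constant ratio is possible. Also, our trees may use any pair of points as an edge, and we do not prove the same ratio for the spanning trees of a prescribed graph.

\end{document}
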